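**Research article**

Claude

*Autonomous unpublished manuscript*

# An all-or-nothing law for coefficient-based distribution regression with indefinite kernels

**Abstract:** Optimal learning rates for coefficient-based regularization with an indefinite kernel are known under spectral conditions that depend on the unknown marginal distribution. We determine when any rate holds for all marginals of full support. For symmetric analytic kernels satisfying a mild independence condition, the answer depends only on the index of the kernel, the smaller of its numbers of positive and negative squares. If the index is finite, the whole native space is learned at the minimax rate under every such marginal. If it is infinite, every nonzero continuous function, even a constant, is learned arbitrarily slowly under a generic marginal. The sigmoid and fractional power polynomial kernels are of the second kind. We also show that a Kolmogorov decomposition does not imply the standard eigenfunction condition, contrary to a statement in the literature. It is equivalent to that condition holding for some marginal. The main tool is a rigidity theorem for kernel interpolation.

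**Keywords:** distribution regression; coefficient-based regularization; indefinite kernel; negative squares; learning rates

## 1. Introduction and main results

### 1.1. Introduction

Distribution regression predicts a real response from a probability distribution that is seen only through a sample [1]. Let $\mathcal X$ be a compact metric space. Let $k$ be a continuous, characteristic, positive semi-definite kernel on $\mathcal X$, with $B_k=\max_s k(s,s)$. The embedding $\mu_x=\int k(\cdot,s)\,dx(s)$ identifies the probability measures on $\mathcal X$, in the weak topology, with a compact convex set $X_\mu\subset\mathcal H_k$.

In the first stage, $(\mu_{x_i},y_i)_{i=1}^m$ are drawn independently from a measure $\rho$ on $X_\mu\times\mathbb R$ with marginal $\tau$ and regression function $f_\rho$. Given these, $N$ points are drawn independently from each $x_i$, with empirical measure $\hat x_i$. We write $u_i=\mu_{x_i}$ and $\hat u_i=\mu_{\hat x_i}$. The value $N=\infty$ stands for exact inputs, $\hat u_i=u_i$.

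Let $K$ be a continuous symmetric kernel on $X_\mu$, with sections $K_u=K(\cdot,u)$. The sample-dependent hypothesis space is
$$\mathcal H_{K,\hat D}=\Big\{f_\beta=\sum_{i=1}^m\beta_iK_{\hat u_i}:\beta\in\mathbb R^m\Big\}.\tag{1.1}$$
The estimator studied by Mao, Shi and Guo [2] and by Guo and Liu [3] is
$$f_{\hat D}=f_{\hat\beta},\qquad\hat\beta=\arg\min_\beta\Big\{\frac1m\sum_{i=1}^m(f_\beta(\hat u_i)-y_i)^2+\lambda m\|\beta\|_2^2\Big\}.\tag{1.2}$$
Its attraction is that $K$ may be indefinite. The motivating examples in [3] are the sigmoid kernel and fractional power polynomials.

Let $L_\tau$ be the integral operator of $K$ on $L^2_\tau$. Denote the absolute values of its nonzero eigenvalues by $\sigma_1\ge\sigma_2\ge\cdots$, and the continuous orthonormal eigenfunctions by $\phi_\ell$. The analyses in [2–5] rest on the eigenfunction condition
$$\sup_{u\in X_\mu}\sum_\ell\sigma_\ell\phi_\ell(u)^2<\infty\tag{1.3}$$
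and on the regularity condition, imposed on $f=f_\rho$,
$$f\in|L_\tau|^r(L^2_\tau).\tag{1.4}$$

Suppose that $\tau$ has full support. For positive semi-definite $K$, (1.3) is automatic, and (1.4) with $r=\frac12$ means $f\in\mathcal H_K$, whatever $\tau$ is. For indefinite $K$, both conditions involve the unknown marginal. This leaves open whether a given indefinite kernel is guaranteed to learn any function at any rate. That is the question we address.

### 1.2. Assumptions and main results

Let $\mathcal P$ be the compact metrizable space of probability measures on $X_\mu$, with the weak topology. A measure is *non-degenerate* if it has full support. Such measures form a dense $G_\delta$ set. A property holds for *generic* $\tau$ if it holds on a dense $G_\delta$ set of non-degenerate measures.

Let $n_+(K)$ and $n_-(K)$ be the suprema of the numbers of positive and of negative eigenvalues of the Gram matrices of $K$. The *index* of $K$ is $\min\{n_+(K),n_-(K)\}$.

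**Assumption 1.** *Moment hypothesis. There are $C,M>0$ with $\int|y|^l\,d\rho(y|u)\le C\,l!\,M^l$ for all $u\in X_\mu$ and all integers $l\ge2$.*

**Assumption 2.** *Hölder continuity. There are $h\in(0,1]$ and $L>0$ such that, for all $t,u,v\in X_\mu$,*
$$|K(t,u)-K(t,v)|\le L\|u-v\|^h,\qquad|K(u,u)-2K(u,v)+K(v,v)|\le L\|u-v\|^{2h}.$$

**Assumption 3.** *Analyticity and independence. For every polytope $\Delta\subset X_\mu$, the restriction of $K$ to $\Delta^2$ extends real-analytically to a neighbourhood of $\Delta^2$ in its affine hull. Moreover, there is a two-dimensional triangle $\Delta_0\subset X_\mu$ such that the functions $K_u$, $u\in\Delta_0$, are linearly independent.*

The independence condition holds for every universal $K$ once $\mathcal X$ has at least three points.

Suppose that the index $q$ is finite. Replacing $K$ by $-K$ does not change $f_{\hat D}$, so we may assume $n_-(K)=q$. For a finitely supported signed measure $\nu$, put $K\nu=\int K_u\,d\nu(u)$. Choose such measures $\zeta_1,\dots,\zeta_q$ with $\zeta_i(K\zeta_j)=-\delta_{ij}$, and set
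$$e_i=K\zeta_i,\qquad H=K+2\sum_{i=1}^qe_i\otimes e_i.$$
The kernel $H$ is positive semi-definite (see Section 2). Its reproducing kernel Hilbert space $\Pi_K$ is the *native space* of $K$. It is the classical Pontryagin space of $K$ [6]. It contains every section and does not depend on $\tau$.

**Theorem 1.** *(Finite index case). Let $K$ have finite index and let $\tau$ be non-degenerate.*

1) *Condition (1.3) holds. Condition (1.4) holds with $r=\frac12$ exactly for $f\in\Pi_K$.*

2) *Suppose that Assumptions 1 and 2 hold and $f_\rho\in\Pi_K$. Let $\alpha=1$, or let $\alpha>1$ and $\sigma_\ell=O(\ell^{-\alpha})$. Take $\lambda=m^{-2\alpha/(\alpha+1)}$ and $N\ge m^{\alpha/(h(\alpha+1))}$. There is a constant $C$, independent of $m,N,\delta$, such that for $\delta\in(0,1)$ and $m\ge C\log(10/\delta)$, with confidence $1-\delta$,*
$$\|f_{\hat D}-f_\rho\|_\tau\le C\Big(\log\frac{10}\delta\Big)^{5/2}m^{-\frac{\alpha}{2\alpha+2}}.$$

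This is the minimax order for $r=\frac12$ [7]. Our main result is that no such guarantee survives when the index is infinite.

**Theorem 2.** *(Infinite index case). Let $K$ have infinite index and satisfy Assumptions 2 and 3. Let $f$ be any nonzero continuous function on $X_\mu$, and let $a_m\to0$ be any positive sequence.*

1) *For generic $\tau$, condition (1.3) fails, and (1.4) fails for every $r>0$.*

2) *Let $b_m>0$ and $N=N_m\le\infty$ satisfy $b_m(\log m/N_m)^{h/2}\to0$. For generic $\tau$,*
$$\limsup_{m\to\infty}\ \mathbb P\Big(\min_{\|\beta\|_1\le b_m}\|f_\beta-f\|_\tau>a_m\Big)=1.$$
*In particular, fix $\lambda_m>0$ with $\lambda_m^{-1}(\log m/N_m)^h\to0$. For generic $\tau$, algorithm (1.2) satisfies $\limsup_m\mathbb P(\|f_{\hat D}-f\|_\tau>a_m)=1$ whenever $f_\rho=f$ and $\mathbb Ey^2<\infty$.*

3) *With exact inputs, no bound on the coefficients is needed. There is a non-degenerate $\tau$ with $\sigma_\ell=O(e^{-\ell})$ such that*
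$$\limsup_{m\to\infty}\ \mathbb P\Big(\inf_{g\in\mathcal H_{K,\hat D}}\|g-f\|_\tau>a_m\Big)=1.$$

The choices of $\lambda$ and $N$ in [2,3] satisfy the condition in part 2.

**Corollary 1.** *Under Assumptions 2 and 3, the following are equivalent.*

1) *$K$ has finite index.*

2) *Condition (1.3) holds for every non-degenerate $\tau$.*

3) *Some nonzero continuous $f$ satisfies (1.4) for every non-degenerate $\tau$, where $r>0$ may depend on $\tau$.*

4) *There are a nonzero continuous $f$ and a sequence $a_m\to0$ such that, with exact inputs, $\inf_{g\in\mathcal H_{K,\hat D}}\|g-f\|_\tau=O_{\mathbb P}(a_m)$ for every non-degenerate $\tau$.*

By a *Kolmogorov decomposition* we mean $K=K_+-K_-$ with $K_\pm$ bounded and positive semi-definite.

**Theorem 3.** *A continuous symmetric kernel has a Kolmogorov decomposition if and only if (1.3) holds for at least one non-degenerate $\tau$. In that case such $\tau$ are dense in $\mathcal P$.*

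**Corollary 2.** *Let $\mathcal X$ have at least three points, and let $k$ be universal and strictly positive, for instance Gaussian. Then Theorem 2 applies to*

1) *$\tanh(a\langle u,v\rangle+b)$, for $a\ne0$ and $b\in\mathbb R$;*

2) *$(\theta+\langle u,v\rangle)^p$, for $\theta\ge0$ and non-integer $p$;*

3) *$(\theta^2+\|u-v\|^2)^p$, for $\theta>0$ and non-integer $p>1$, if $\mathcal X$ is infinite.*

*The first kernel has a Kolmogorov decomposition if $|a|B_k<\pi/2$, and the second if $\theta>B_k$.*

### 1.3. Related work and discussions

Condition (1.3) was introduced by Wu [4]. Guo and Shi [5] obtained optimal one-stage rates under it, and [2,3] extended them to two-stage sampling. Both [2] and [3] state that a Kolmogorov decomposition implies (1.3), and [2] attributes this to [5]. Corollary 2 shows that the implication is false. Theorem 3 and Corollary 1 give the correct statements for some marginal and for all marginals.

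Xiao and Zhou [8] obtained rates for general kernels under a lower bound $\tau(B(u,\varepsilon))\ge c\varepsilon^\gamma$. This forces polynomial packing numbers, so no measure on $X_\mu$ satisfies it when $\mathcal X$ is infinite. Infinite dimension matters in another way too. The third kernel in Corollary 2 is conditionally definite of finite order [9], so it has finite index on every finite-dimensional input space.

**Table 1.** Guarantees for indefinite kernels.

| Reference | Kernel | Requirement on $\tau$ | Conclusion |
|---|---|---|---|
| [2,3,5] | Continuous | (1.3) and (1.4) | Optimal rates, $\frac12\le r\le2$ |
| [8] | Hölder | Lower mass bound, approximation condition | Polynomial rates |
| Theorem 1 | Finite index | Full support | Optimal rate on $\Pi_K$ |
| Theorem 2 | Analytic, infinite index | Generic | No rate for any given $f\ne0$ |

Classical slow-rate theorems [10] choose a difficult target. In Theorem 2 the target is fixed in advance and the labels may be noiseless. The obstruction lies in the space (1.1), so part 3 covers every penalty, as well as Krein space regression [11].

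Jeong and Townsend [12] constructed continuous indefinite kernels whose Mercer expansions converge badly. Micchelli [9] and Baxter [13] studied invertibility of interpolation matrices. A singular matrix obstructs only some data, whereas Proposition 3.2 below obstructs every nonzero function.

We do not treat asymmetric kernels or added intercepts, and we do not know whether analyticity can be dropped from Theorem 2. That theorem concerns generic marginals and does not exclude good rates for a particular one.

Section 2 collects preliminary results and the error decomposition. Section 3 analyzes the two cases, and Section 4 proves the main results.

## 2. Preliminary results and error decomposition

Constants $C$ may change from line to line and never depend on $m,N,\delta$. For a finite positive measure $\tau$ and continuous $f$, put
$$S_{r,\lambda}(\tau,f)=\langle f,(L_\tau^2+\lambda)^{-r}f\rangle_\tau,\qquad S_r=\sup_{\lambda>0}S_{r,\lambda}.$$
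By the spectral theorem, (1.4) is equivalent to $S_r(\tau,f)<\infty$.

**Lemma 2.1.** *The function $S_{r,\lambda}(\cdot,f)$ is weakly continuous on sets of bounded mass. If $\tau$ is non-degenerate, then $K_t\perp\ker L_\tau$ and $S_{1/2}(\tau,K_t)=\sum_\ell\sigma_\ell\phi_\ell(t)^2$ for every $t$.*

*Proof.* Each $\langle f,L_\tau^{2j}f\rangle_\tau$ is the integral of a continuous function against $\tau^{\otimes(2j+1)}$. Uniform polynomial approximation of $(x+\lambda)^{-r}$ gives the continuity. For non-degenerate $\tau$ and $c\in\ker L_\tau$, the continuous function $t\mapsto\langle K_t,c\rangle_\tau$ vanishes almost everywhere, hence everywhere. Finally, $\langle K_t,\phi_\ell\rangle_\tau=\pm\sigma_\ell\phi_\ell(t)$. □

**Lemma 2.2.** *([14,15]). Let $Z_1,\dots,Z_n$ be independent centered random elements of a separable Hilbert space.*

1) *If $\|Z_i\|\le b$, then $\mathbb P(\|\sum Z_i\|\ge t)\le2e^{-t^2/(2nb^2)}$.*

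2) *If $\sum\mathbb E\|Z_i\|^l\le\frac12l!\,v^2b^{l-2}$ for all $l\ge2$, then $\mathbb P(\|\sum Z_i\|\ge t)\le2e^{-t^2/(2v^2+2bt)}$.*

Now let $n_-(K)=q<\infty$. For finitely supported $\nu$, the measure $\nu'=\nu+\sum_i\nu(e_i)\zeta_i$ is $K$-orthogonal to all $\zeta_i$. By maximality of $q$,
$$0\le\nu'(K\nu')=\nu(K\nu)+\sum_i\nu(e_i)^2.$$
Thus $H$ is positive semi-definite. Since $H\zeta_i=-e_i$, the $e_i$ are orthonormal in $\Pi_K$. The reflection $J=I-2\sum_ie_i\otimes e_i$ maps $H_u$ to $K_u$. Writing $[g,g']=\langle g,Jg'\rangle_H$, we get
$$[g,K_u]=g(u),\qquad\|g\|_H^2=[g,g]+2\sum_i[g,e_i]^2.\tag{2.1}$$
Assumption 2 gives $\|H_u-H_v\|_H\le C\|u-v\|^h$.

On $\mathbb R^m$ we use $\langle a,b\rangle_m=\frac1m\sum a_ib_i$, and we identify a function with its values at the $\hat u_i$. Let $\tau$ be non-degenerate. Replacing the atoms of $\zeta_i$ by narrow bumps, we find continuous functions $w_i$ with $\sum_i\|L_\tau w_i-e_i\|_H^2\le\frac1{32}$. Let $\mathcal E$ be the event
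$$\sum_i\Big\|\frac1m\sum_jw_i(\hat u_j)K_{\hat u_j}-e_i\Big\|_H^2\le\frac18.$$

**Lemma 2.3.** *With $C_0=8\sum_i\|w_i\|_\infty^2$, every $g\in\Pi_K$ satisfies*
$$\|g\|_H^2\le2[g,g]+C_0\|g\|_\tau^2.$$
*On $\mathcal E$, the same holds with $\|g\|_m$ in place of $\|g\|_\tau$.*

*Proof.* If $\sum\|v_i-e_i\|_H^2\le\frac18$, then (2.1) gives $\|g\|_H^2\le[g,g]+4\sum[g,v_i]^2+\frac12\|g\|_H^2$. For the two choices of $v_i$ above, $[g,v_i]$ equals $\langle g,w_i\rangle_\tau$ and $\langle g,w_i\rangle_m$, respectively. □

Put $s=\sqrt\lambda\le1$ and $\epsilon_i=y_i-f_\rho(u_i)$, and define
$$G=\tfrac1m[K(\hat u_i,\hat u_j)],\quad B=G(G^2+s^2)^{-1/2},\quad\eta^2=\tfrac1m\sum_i\|H_{\hat u_i}-H_{u_i}\|_H^2,$$
$$T=\int H_u\otimes H_u\,d\tau(u),\quad T_m=\tfrac1m\sum_iH_{u_i}\otimes H_{u_i},\quad\Xi=\|(T+s)^{-1/2}(T-T_m)\|_{HS}.$$
The comparison of $T$ with $T_m$ below follows the usual integral operator method [7].

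**Proposition 2.1.** *If $f_\rho\in\Pi_K$, then on $\mathcal E$,*
$$\|f_{\hat D}-f_\rho\|_\tau^2\le C\Big(1+\frac{\eta^2+\Xi^2}s\Big)\big(s+\eta^2+\|B\epsilon\|_m^2\big).$$

*Proof.* Write $f=f_\rho$ and $g=f_{\hat D}-f$. Put
$$\xi=m\hat\beta=G(G^2+s^2)^{-1}\mathbf y,\qquad W^2=\|g\|_m^2+s^2\|\xi\|_m^2.$$
We have $\mathbf y=f+d+\epsilon$, where $d_i=f(u_i)-f(\hat u_i)$ and $\|d\|_m\le\eta\|f\|_H$. Linearity in $\mathbf y$ and $\|B\|\le1$ give
$$W\le s\sqrt b+\eta\|f\|_H+\|B\epsilon\|_m,\qquad b=\langle f,(G^2+s^2)^{-1}f\rangle_m.$$

Let $c=(G^2+s^2)^{-1}f$ and $g_c=\frac1m\sum c_jK_{\hat u_j}$. Then $b=\|Gc\|_m^2+s^2\|c\|_m^2$. Hence $[g_c,g_c]=\langle c,Gc\rangle_m\le b/(2s)$ and $\|g_c\|_m^2\le b$. Lemma 2.3 yields $\|g_c\|_H^2\le Cb/s$. Since $b=[f,g_c]\le\|f\|_H\|g_c\|_H$, we get $b\le C/s$. Therefore
$$W^2\le C(s+\eta^2+\|B\epsilon\|_m^2).$$

Next, $[g,g]=\langle\xi,g\rangle_m-[f,g]\le W^2/(2s)+\|f\|_H\|g\|_H$. Lemma 2.3 then gives $s\|g\|_H^2\le C(W^2+s)$.

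Finally, $A=\|(T+s)^{1/2}g\|_H$ satisfies $A^2\le\langle g,(T_m+s)g\rangle_H+A\,\Xi\|g\|_H$. Also $\langle g,T_mg\rangle_H\le2\|g\|_m^2+2\eta^2\|g\|_H^2$. Thus
$$\|g\|_\tau^2\le A^2\le4W^2+(2s+4\eta^2+\Xi^2)\|g\|_H^2,$$
and the result follows. □

The infinite index case uses Schur complements. For a finite set $F$, let $G_F$ be its Gram matrix and $V_F=\operatorname{span}\{K_z:z\in F\}$. We call $f$ *interpolable on $F$* if it agrees on $F$ with an element of $V_F$. If $G_F$ is invertible, put
$$K^F(u,v)=K(u,v)-K(u,F)G_F^{-1}K(F,v),\qquad p^F(u)=K^F(u,u),$$
$$f^F=f-K(\cdot,F)G_F^{-1}f(F),\qquad E(F)=f(F)^TG_F^{-1}f(F).$$
The kernel $K^F$ vanishes when either argument lies in $F$. By block elimination, $G_{F\cup t}$ is congruent to $G_F\oplus p^F(t)$. When $p^F(t)\ne0$,
$$K^{F\cup t}=K^F-\frac{K^F_t\otimes K^F_t}{p^F(t)},\qquad E(F\cup t)=E(F)+\frac{f^F(t)^2}{p^F(t)}.\tag{2.2}$$
If $f$ is interpolable on $F\cup F'$, then $f^F$ is interpolable by the kernel $K^F$ on $F'$.

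In the next two lemmas, $K$ is any symmetric real-analytic kernel on an open convex set $\Omega\subset\mathbb R^d$. Its rank $R\le\infty$ is the dimension of the span of its sections. We write $D_n(z_1,\dots,z_n)=\det[K(z_i,z_j)]$ and $D_0=1$.

**Lemma 2.4.** *$D_n\not\equiv0$ for $2\le n\le R$.*

*Proof.* Suppose that $D_j,D_{j+1}\not\equiv0$ and $D_{j+2}\equiv0$. Choose $F$ of size $j$ with $G_F$ invertible and $p^F\not\equiv0$. Then $K^F(u,v)^2=p^F(u)p^F(v)$, so $K^F$ has rank one near a point where $p^F\ne0$. By analyticity all its $2\times2$ minors vanish, whence $R\le j+1$.

The lemma follows by induction. If $D_1\not\equiv0$, start from $D_0,D_1$. Otherwise start from $D_2=-K(z_1,z_2)^2$ and $D_3=2K(z_1,z_2)K(z_2,z_3)K(z_1,z_3)$. □

The following is a real-analytic form of a classical propagation property of holomorphic kernels [6].

**Lemma 2.5.** *Let $n_-(K)\ge q$ with $q$ finite, and let $z\in\Omega$. For large $n$, the matrix $[\partial_u^{\mathbf i}\partial_v^{\mathbf j}K(z,z)]_{|\mathbf i|,|\mathbf j|<n}$ has at least $q$ negative eigenvalues. Consequently $n_-(K)$ is unchanged by restriction to a ball. The same holds for $n_+$.*

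*Proof.* Take $q$ finitely supported measures on whose span $K$ is negative definite. Let $\Omega_0$ be the convex hull of $z$ and their supports. For some $\varepsilon>0$, $K$ extends holomorphically to the polydisc of radius $2\varepsilon$ about each point of $\Omega_0^2$.

Move each support point towards $z$ by at most $\varepsilon$. Replace each evaluation of a function or derivative at the old point by its Taylor expansion at the new point. If the expansions are truncated at high enough order, the $q\times q$ matrix of the form stays negative definite. After finitely many steps, all functionals are combinations of derivatives at $z$. Approximating these by difference quotients proves the statement about balls. □

## 3. Error analysis

**Proposition 3.1.** *(Finite index case). In the setting of Theorem 1, part 2, let $\vartheta=\log(10/\delta)$. With confidence $1-\delta$, the event $\mathcal E$ occurs and*
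$$\eta^2\le C\vartheta s,\qquad\Xi^2\le C\vartheta^2s,\qquad\|B\epsilon\|_m^2\le C\vartheta^3s.$$

*Proof.* Since $H-K$ has rank $q$ and $T$ has finite trace,
$$\mathcal N(s):=\operatorname{Tr}T(T+s)^{-1}\le Cs^{-1/\alpha}=Cms.$$
Also $ms\ge1$. Each of the following five statements holds with confidence $1-\delta/5$.

(a) The averages defining $\mathcal E$ have independent bounded terms, whose means tend to $L_\tau w_i$ as $N\to\infty$. So $\mathcal E$ occurs for $m\ge C\vartheta$, by Lemma 2.2.

(b) Lemma 2.2 gives
$$\mathbb P(\|\hat u_i-u_i\|\ge t)\le2e^{-Nt^2/(8B_k)}.\tag{3.1}$$
By Jensen's inequality, $\mathbb E\exp(\frac{cN}m\sum_i\|\hat u_i-u_i\|^2)\le2$ for some $c>0$. Hence $\eta^2\le C(\vartheta/N)^h\le C\vartheta s$.

(c) The operator $(T+s)^{-1/2}H_u\otimes H_u$ has Hilbert–Schmidt norm at most $Cs^{-1/2}$ and second moment at most $C\mathcal N(s)$. Thus
$$\Xi\le C\vartheta\big(m^{-1}s^{-1/2}+\sqrt{\mathcal N(s)/m}\big)\le C\vartheta\sqrt s.$$

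(d) Let $P$ be the spectral projection of $T$ for $[0,s]$. Then $\operatorname{rank}(I-P)\le2\mathcal N(s)$ and $\mathbb E\|PH_u\|_H^2\le2s\mathcal N(s)$. Lemma 2.2 gives $\frac1m\sum\|PH_{u_i}\|_H^2\le C(s\mathcal N(s)+\vartheta/m)$.

(e) Condition on the inputs and the bags. The columns of $B$ have Euclidean norm at most one, and their squared norms sum to $\operatorname{Tr}B^2$. Assumption 1 and Lemma 2.2 give $\|B\epsilon\|_m^2\le C\vartheta^2(1+\operatorname{Tr}B^2)/m$.

The matrix $\frac1m[\langle PH_{\hat u_i},JPH_{\hat u_j}\rangle_H]$ differs from $G$ by rank at most $4\mathcal N(s)$. Its trace norm is at most $\frac1m\sum\|PH_{\hat u_i}\|_H^2$. Since $t^2/(t^2+s^2)\le\min\{1,|t|/s\}$, (b) and (d) give
$$\operatorname{Tr}B^2\le4\mathcal N(s)+\frac2s\Big(\eta^2+\frac1m\sum_i\|PH_{u_i}\|_H^2\Big)\le C\vartheta ms.$$
Substituting this in (e) finishes the proof. □

For the infinite index case, consider a symmetric real-analytic kernel on an open convex $\Omega\subset\mathbb R^d$ such that
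$$n_\pm(K)\ge4,\qquad\det\big[K(z,t_i),\ \partial_1K(z,t_i),\ \partial_2K(z,t_i)\big]_{i=0,1,2}\not\equiv0\ \text{ on }\Omega^4.\tag{3.2}$$
Here $\partial_1,\partial_2$ differentiate in $z$ along two fixed directions. By Lemma 2.5 and analyticity, (3.2) passes to every ball in $\Omega$.

For $F_j=\{z_1,\dots,z_j\}$ with $D_j\ne0$, define the symmetric $d\times d$ matrix
$$Q_j=\nabla_u\nabla_v^TK^{F_j}(z_1,z_1).$$
Adding a node changes $Q_j$ by rank at most one. We first use this to force some $Q_j$ to be indefinite. Its null directions will then produce enough singular Gram matrices to obstruct every function.

**Lemma 3.1.** *Under (3.2), there are $n$ with $3\le n\le R-1$ and points $z_1,\dots,z_n$ such that $D_n(z_1,\dots,z_n)\ne0$, $D_{n-1}(z_2,\dots,z_n)\ne0$, and $Q_n$ has eigenvalues of both signs.*

*Proof.* Here *typical* means outside the zero set of a nonzero analytic function.

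*Step 1: ranks.* By (2.2),
$$Q_{j+1}=Q_j-\frac{w(z_{j+1})w(z_{j+1})^T}{p^{F_j}(z_{j+1})},\qquad w(t)=\nabla_uK^{F_j}(z_1,t).\tag{3.3}$$
Let $R_j$ be the largest rank of $Q_j$. It is attained at typical configurations.

Let $2\le j\le R-2$. The $j+2$ functions
$$K_{z_1},\dots,K_{z_j},\ \partial_1K(z_1,\cdot),\ \partial_2K(z_1,\cdot)$$
are independent for some configuration: choose $z_1$ by (3.2), and then add sections outside the current span. They are therefore independent for typical configurations, and then the vectors $w(t)$ span at least two dimensions.

If $R_j\le1$, a typical $w(t)$ thus lies outside the range of $Q_j$, and (3.3) gives $R_{j+1}\ge R_j+1$. In every case $R_{j+1}\ge R_j-1$. Hence
$$R_j\ge1\quad(3\le j\le R-1),\qquad\max\{R_j,R_{j+1}\}\ge2\quad(3\le j\le R-2).\tag{3.4}$$

*Step 2: a curve.* Suppose that $R=\infty$. Choose a polynomial curve $\gamma_0:[-1,1]\to\Omega$ that passes near the points of a Gram matrix with at least four eigenvalues of each sign. If it passes close enough, $K(\gamma_0(\cdot),\gamma_0(\cdot))$ has $n_\pm\ge4$. By Lemma 2.5, for some $n_0$, its $n_0\times n_0$ matrix of derivatives at $0$ has at least four eigenvalues of each sign. This persists for polynomial curves $\gamma$ near $\gamma_0$ of any fixed degree.

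A Gram matrix on $\gamma$ is congruent to the matrix of double divided differences. As the parameters tend to $0$, the latter tends to the derivative matrix, scaled by factorials. So each such $\gamma$ has an open interval $I\ni0$ with the following property.

$(\ast)$ Every invertible Gram matrix of $n_0$ points of $\gamma(I)$ has at least four eigenvalues of each sign.

If $R<\infty$, take $n_0=R$ and any $\gamma_0$. An invertible $R\times R$ Gram matrix has the full signature of $K$, so $(\ast)$ holds again.

By Lemma 2.4 and (3.4), there is a nonzero analytic function $\Gamma(z_1,\dots,z_{n_0},\mathbf e)$ on $\Omega^{n_0}\times\mathbb R^d$ whose nonvanishing implies

- $D_j(z_1,\dots,z_j)\ne0$ and $D_{j-1}(z_2,\dots,z_j)\ne0$ for $3\le j\le n_0$;
- $\operatorname{rank}Q_j=R_j$ and $\mathbf e^TQ_j\mathbf e\ne0$ for $3\le j<n_0$.

For fixed distinct $t_i$, the linear map $\gamma\mapsto(\gamma(t_1),\dots,\gamma(t_{n_0}),\gamma'(t_1))$ is onto when the degree is large. We can therefore choose $\gamma$ near $\gamma_0$ so that $\Gamma$ composed with this map is a nonzero analytic function of $(t_1,\dots,t_{n_0})$.

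*Step 3: a change of sign.* Choose $t_1,t_2,\dots\in I$ successively, keeping this function nonzero as a function of the remaining variables. Each choice excludes only a discrete set. Put $z_j=\gamma(t_j)$ and $\mathbf e=\gamma'(t_1)$. Since $K^{F_j}$ vanishes when either argument is $z_1$,
$$p^{F_j}(\gamma(t))=(t-t_1)^2\,\mathbf e^TQ_j\mathbf e+O(|t-t_1|^3).$$
For $j\ge3$, take $t_{j+1}$ so close to $t_1$ that $p^{F_j}(z_{j+1})$ has the sign of $\mathbf e^TQ_j\mathbf e$.

The final Gram matrix is congruent to $G_{F_3}\oplus\bigoplus_{3\le j<n_0}p^{F_j}(z_{j+1})$. By $(\ast)$, both signs occur among these scalars. Hence $\mathbf e^TQ_j\mathbf e$ and $\mathbf e^TQ_{j+1}\mathbf e$ have opposite signs for some $3\le j\le n_0-2$.

If both matrices were semi-definite, their difference would have rank at least $\max\{R_j,R_{j+1}\}\ge2$. This contradicts (3.3). So $n=j$ or $n=j+1$ has the required properties. □

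**Proposition 3.2.** *(Rigidity). Under (3.2), a continuous function $f$ that is interpolable on every finite subset of $\Omega$ is identically zero.*

*Proof. Step 1: a local identity.* Take the points of Lemma 3.1, and put $F=\{z_2,\dots,z_n\}$. The conclusions of that lemma persist when $z_1$ ranges over a small ball $U$ and $F$ is slightly perturbed. For each such $F$, we claim that
$$g=f^F/\sqrt{|p^F|}\quad\text{is constant on }U.\tag{3.5}$$

Let $\widetilde K(u,v)=\pm K^F(u,v)/\sqrt{p^F(u)p^F(v)}$, with the sign chosen so that $\widetilde K(u,u)=1$. If $\widetilde K(u,v)=1$, the Gram matrix of $\widetilde K$ on $\{u,v\}$ has all entries equal to one. Interpolability on $F\cup\{u,v\}$ then forces $g(u)=g(v)$.

Fix $z\in U$. Symmetry and $\widetilde K(u,u)=1$ give $\nabla_v\widetilde K=0$ and $\nabla_v\nabla_v^T\widetilde K=-\nabla_u\nabla_v^T\widetilde K$ on the diagonal. Together with (2.2), this yields
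$$1-\widetilde K(z,z+\mathbf e)=\frac{\mathbf e^TQ\mathbf e}{2p^F(z)}+O(|\mathbf e|^3),$$
where $Q$ is the indefinite matrix $Q_n$ for $z_1=z$.

Let $\mathbf e$ be a unit vector with $\mathbf e^TQ\mathbf e=0$ and $Q\mathbf e\ne0$. The quadratic form takes both signs arbitrarily near $\mathbf e$. By the intermediate value theorem, there are $v_j\to z$ with
$$\widetilde K(z,v_j)=1,\qquad\frac{v_j-z}{|v_j-z|}\to\mathbf e.$$
In particular $g(v_j)=g(z)$.

Suppose that $\psi$ is $C^1$ near $z$ and $g-\psi$ has a local maximum at $z$. Then $\psi(v_j)\ge\psi(z)$, so $\nabla\psi(z)\cdot\mathbf e\ge0$. The same holds for $-\mathbf e$. These vectors span $\mathbb R^d$ because $Q$ is indefinite. Hence $\nabla\psi(z)=0$.

Now suppose that $g(a)>g(b)$, where $|a-b|<\varepsilon$ and $\overline{B(b,2\varepsilon)}\subset U$. Choose a $C^1$ function $\chi$ with $\chi'>0$, $\chi(0)=0$ and $\chi(|a-b|)<g(a)-g(b)$, such that $\chi(2\varepsilon)$ exceeds the oscillation of $g$ on this ball. Then $g-\chi(|\cdot-b|)$ attains its maximum on the ball at an interior point other than $b$. There $\chi(|\cdot-b|)$ has nonzero gradient, a contradiction. So $g$ is locally constant, and (3.5) follows.

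*Step 2: reduction to analytic $f$.* By (3.5), $f$ is analytic on $U$. Apply Step 1 again with $U$ in place of $\Omega$. By (2.2) and (3.5), for some $3\le n\le R-1$, the function $E(\{z_1,\dots,z_n\})$ is independent of $z_1$ on a nonempty open subset of $U^n$.

Write $E=A_n/D_n$, where $A_n=f(F_n)^T\operatorname{adj}(G_{F_n})f(F_n)$. Both $A_n$ and $D_n$ are analytic and symmetric on $U^n$. Hence
$$D_n\nabla_{z_i}A_n-A_n\nabla_{z_i}D_n\equiv0$$
for $i=1$, and by symmetry for every $i$. It follows that $A_n\equiv cD_n$ for a constant $c$.

*Step 3: conclusion.* If $c\ne0$, the kernel $K-f\otimes f/c$ on $U$ has $n$-point determinant $D_n-A_n/c\equiv0$. Its rank is at least $R-1\ge n$, contrary to Lemma 2.4. Thus $A_n\equiv0$.

Suppose that $f(o)\ne0$ for some $o\in U$. Put
$$\nu_u=\delta_u-\frac{f(u)}{f(o)}\delta_o,\qquad K^\circ(u,v)=\nu_u(K\nu_v).$$
Row and column operations give
$$A_n(o,z_2,\dots,z_n)=f(o)^2\det[K^\circ(z_i,z_j)]_{i,j=2}^n.$$
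Since $K^\circ$ has rank at least $R-2\ge n-1\ge2$, this again contradicts Lemma 2.4. So $f=0$ on $U$.

The whole argument applies inside any ball in $\Omega$. The zeros of $f$ are therefore dense, and $f\equiv0$. □

The second condition in (3.2) cannot be omitted. On an interval, $e^{-uv}$ has infinite index, yet all its Gram matrices are invertible.

**Proposition 3.3.** *(Infinite index case). Under the assumptions of Theorem 2, there are finite sets $F_1\subset F_2\subset\cdots$ with dense union in $X_\mu$, and signed measures $\nu_j$ supported in $F_j$, such that*
$$K\nu_j=0\ \text{ on }F_j,\qquad\nu_j(f)=1.\tag{3.6}$$

*Proof. Step 1.* If $V\subset C(X_\mu)$ is finite-dimensional, every nonempty open set $O\subset X_\mu$ contains a point $z$ with $K_z\notin V$.

Indeed, suppose otherwise, and take a polytope that contains $\Delta_0$ and meets $O$. For each finitely supported $\nu$ annihilating $V$, the function $K\nu$ vanishes on $O$. By analyticity it vanishes on the polytope. Hence $K_z\in V$ for all $z\in\Delta_0$, contrary to Assumption 3.

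*Step 2.* Let $S$ be finite with $f\notin V_S$. We construct $F_0$ with $G_{F_0}$ invertible, $V_S\subset V_{F_0}$ and $f\notin V_{F_0}$.

Start from a subset of $S$ whose sections form a basis of $V_S$. If the current Gram matrix has a null vector $\nu\ne0$, then $K\nu\not\equiv0$ by independence. By Step 1, we can add a point $z$ with $K\nu(z)\ne0$ whose section lies outside the span of $f$ and the current sections. The rank rises by two, so the nullity drops by one. The sections stay independent, and $f$ stays outside their span. Repeat until the nullity is zero.

*Step 3.* We show that $f$ fails to be interpolable on some finite superset of $S$.

Suppose not. Since $V_S\subset V_{F_0}$, $f$ is interpolable on every finite superset of $F_0$. So $f^{F_0}\ne0$ is interpolable by $K'=K^{F_0}$ on every finite set. The kernel $K'$ has infinite index. Any infinitely many of its sections over $\Delta_0$ span an infinite-dimensional space, because $K_z-K'_z\in V_{F_0}$.

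Choose an interior point of $\Delta_0$ and a point $t_0$ such that $K'(\cdot,t_0)\ne0$ nearby. Put $\Psi_t=K'(\cdot,t)/K'(\cdot,t_0)$ there. Some $\Psi_{t_1}$ is nonconstant, so it has a regular level arc. Some $\Psi_{t_2}$ is nonconstant on this arc, since the sections along it are not all proportional. The Jacobian of $(\Psi_{t_1},\Psi_{t_2})$ is therefore nonzero somewhere. It equals the determinant in (3.2) for $K'$, divided by $K'(z,t_0)^3$.

Take a polytope containing $\Delta_0$, $F_0$, the points $t_0,t_1,t_2$, a point where $f^{F_0}\ne0$, and a finite set on which $K'$ has at least four eigenvalues of each sign. By continuity, $K'$ satisfies (3.2) on its relative interior. Proposition 3.2 gives $f^{F_0}=0$ on the polytope, a contradiction.

*Step 4.* Start from the empty set, and suppose that $f$ lies outside the span of the current sections. By Step 1, enlarge the current set to a $1/j$-net $S$ with $f\notin V_S$. By Step 3, enlarge $S$ to a set $F_j$ on which $f$ is not interpolable. Then $f\notin V_{F_j}$, so the induction continues. As $f(F_j)$ lies outside the range of the symmetric matrix $G_{F_j}$, a suitable null vector gives (3.6). □

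## 4. Proof of main results

*Proof of Theorem 1.* Let $f\in L_\tau^2$ and $f_\ell=\langle f,\phi_\ell\rangle_\tau$. Let $I$ be a finite set of indices whose eigenvalues have the same sign. Put
$$c=\sum_I\sigma_\ell^{-1}f_\ell\phi_\ell,\qquad\Sigma_I=\sum_If_\ell^2/\sigma_\ell.$$
Lemma 2.3, applied to $L_\tau c=\pm\sum_If_\ell\phi_\ell$, gives
$$\Big\|\sum_If_\ell\phi_\ell\Big\|_H^2\le C\,\Sigma_I.$$
So (1.4) with $r=\frac12$ implies that the expansion of $f$ converges in $\Pi_K$.

Conversely, let $f\in\Pi_K$. The identity $\langle f,c\rangle_\tau=[f,L_\tau c]$ holds for all $c\in L^2_\tau$. With Lemma 2.1, it shows that $f\perp\ker L_\tau$. It also gives $\Sigma_I\le\|f\|_H(C\Sigma_I)^{1/2}$. Hence $S_{1/2}(\tau,f)\le2C\|f\|_H^2$. Taking $f=K_t$, for which $\|K_t\|_H^2=H(t,t)$, proves (1.3) by Lemma 2.1.

Part 2 follows from Propositions 2.1 and 3.1. □

*Proof of Theorem 2.* Take $F_j$ and $\nu_j$ from Proposition 3.3. Let $\mathcal O\subset\mathcal P$ consist of the measures whose support is exactly one of the $F_j$. This set is dense in $\mathcal P$.

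1) If $\tau\in\mathcal O$ has support $F_j$, then $d\nu_j/d\tau$ lies in $\ker L_\tau$ and is not orthogonal to $f$. Thus $S_r(\tau,f)=\infty$. By Lemma 2.1, each set $\{\tau:S_r(\tau,f)>n\}$ is open, and it contains $\mathcal O$. Intersect these sets over $n\in\mathbb N$ and rational $r>0$, and apply Baire's theorem. This proves the claim about (1.4). Applying it to a nonzero section, with $r=\frac12$, proves the claim about (1.3).

2) The quantity $\Phi_m=\min_{\|\beta\|_1\le b_m}\|f_\beta-f\|_\tau$ is jointly continuous in $(\tau,\hat u_1,\dots,\hat u_m)$. The law of $(\hat u_i)_{i\le m}$ depends weakly continuously on $\tau$, because $x\mapsto x^{\otimes N_m}$ is continuous. (For $N_m=\infty$ this is immediate.) By the portmanteau theorem, $\tau\mapsto\mathbb P_\tau(\Phi_m>a_m)$ is lower semicontinuous. Hence
$$\mathcal U_n=\{\tau:\mathbb P_\tau(\Phi_m>a_m)>1-1/n\text{ for some }m\ge n\}$$
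is open.

Let $\tau\in\mathcal O$ have support $F_j$. Then $K\nu_j(u_i)=0$ for all $i$. By Assumption 2, for $\|\beta\|_1\le b_m$,
$$|\nu_j(f_\beta)|\le b_mL\|\nu_j\|_1\max_i\|\hat u_i-u_i\|^h.$$
By (3.1) and a union bound, the right side tends to zero in probability. When it is at most $\frac12$, (3.6) gives
$$\tfrac12\le|\nu_j(f-f_\beta)|\le\|d\nu_j/d\tau\|_\tau\,\|f-f_\beta\|_\tau.$$
So $\mathcal O\subset\mathcal U_n$ for every $n$, and Baire's theorem proves the first assertion.

For (1.2), comparison with $\beta=0$ gives
$$\|\hat\beta\|_1^2\le m\|\hat\beta\|_2^2\le\frac1{\lambda_mm}\sum_iy_i^2.$$
Choose $b_m$ with $b_m^2\lambda_m\to\infty$ and $b_m^2(\log m/N_m)^h\to0$. Then $\mathbb P(\|\hat\beta\|_1\le b_m)\to1$, and the first assertion applies.

3) Let $\tau_j$ be uniform on $F_j$, and let $C_j=\|d\nu_j/d\tau_j\|_{\tau_j}$. Set $\pi_2=\frac14$. Given $\pi_j$, choose $m_j\ge j$ with $a_{m_j}<\sqrt{\pi_j}/C_j$, and put
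$$\pi_{j+1}=\min\{\pi_j/2,\ 1/(jm_j),\ e^{-2|F_{j+1}|}\}.$$
Let $\pi_1=1-\sum_{j\ge2}\pi_j$ and $\tau=\sum_j\pi_j\tau_j$. This measure is non-degenerate, and $\tau(X_\mu\setminus F_j)\le2\pi_{j+1}$.

With probability at least $1-2/j$, a sample of size $m_j$ lies in $F_j$. Every $g\in\mathcal H_{K,\hat D}$ then satisfies
$$1=\nu_j(f-g)\le C_j\pi_j^{-1/2}\|f-g\|_\tau,$$
which proves the lower bound.

The compression of $L_\tau$ to $F_j$ has rank at most $|F_j|$. It differs from $L_\tau$ by at most $2\|K\|_\infty\sqrt{\pi_{j+1}}$ in Hilbert–Schmidt norm. Thus $\sigma_\ell\le2\|K\|_\infty e^{-\ell}$ for $|F_j|<\ell\le|F_{j+1}|$ and $j\ge2$. □

*Proof of Corollary 1.* If the index is finite, apply Theorem 1 with $\alpha=1$, a nonzero section as target, and noiseless labels. If it is infinite, part 1 of Theorem 2 excludes statements 2 and 3. Part 3, applied to $\sqrt{a_m}$, excludes statement 4. □

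The next proof uses a change of density in the spirit of Lewis [16].

*Proof of Theorem 3.* Suppose that (1.3) holds for a non-degenerate $\tau$. Let $K_\pm=\sum\sigma_\ell\phi_\ell\otimes\phi_\ell$, summed over the positive and the negative eigenvalues respectively. These kernels are bounded. For fixed $t$, the series for $(K_+-K_-)(\cdot,t)$ converges uniformly by the Cauchy–Schwarz inequality. It converges to $K_t$ in $L^2_\tau$ by Lemma 2.1. Hence $K=K_+-K_-$ everywhere.

Conversely, let $K=K_+-K_-$ with $K_+(u,u)+K_-(u,u)\le\kappa^2$ and $\kappa>0$. For a finite positive measure $\tau$, put
$$\Theta_\lambda(\tau)=\operatorname{Tr}\big[(L_\tau^2+\lambda)^{1/2}-\sqrt\lambda\big].$$
The trace of $L_\tau^{2j}$ is a cyclic integral against $\tau^{\otimes2j}$. It is therefore weakly continuous. For a polynomial $\psi$ with $\psi(0)=0$, and $\tau_a=\tau+a\delta_t$, differentiating these integrals gives
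$$\operatorname{Tr}\psi(L_{\tau_b}^2)-\operatorname{Tr}\psi(L_\tau^2)=2\int_0^b\langle K_t,\psi'(L_{\tau_a}^2)K_t\rangle_{\tau_a}\,da.$$
Both facts extend to $\psi\in C^1$ by approximation, since $|\operatorname{Tr}\psi(L_\tau^2)|\le\|\psi'\|_\infty\operatorname{Tr}L_\tau^2$.

So $\Theta_\lambda$ is continuous on sets of bounded mass, and its right derivative in the direction $\delta_t$ is $S_{1/2,\lambda}(\tau,K_t)$. For finitely supported $\tau$,
$$0\le\Theta_\lambda(\tau)\le\operatorname{Tr}|L_\tau|\le\kappa^2\tau(X_\mu).$$
By continuity, the resulting bound on $\Theta_\lambda$ holds for all $\tau$.

Fix a non-degenerate $\tau_0\in\mathcal P$ and $\varepsilon\in(0,1)$. Over positive measures $\omega$, maximize
$$\Theta_\lambda(\tau_0+\omega)-\kappa^2\omega(X_\mu)/\varepsilon.$$
This is nonnegative at $\omega=0$ and negative when $\omega(X_\mu)>\varepsilon/(1-\varepsilon)$. So a maximizer $\omega_\lambda$ exists, with mass at most $\varepsilon/(1-\varepsilon)$. Optimality gives
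$$S_{1/2,\lambda}(\tau_0+\omega_\lambda,K_t)\le\kappa^2/\varepsilon\qquad\text{for all }t.$$

Let $\omega$ be a weak limit point of $\omega_\lambda$ as $\lambda\to0$. Since $S_{1/2,\lambda}$ decreases in $\lambda$, Lemma 2.1 yields $S_{1/2}(\tau_0+\omega,K_t)\le\kappa^2/\varepsilon$. The quantity $S_{1/2}$ is unchanged when the measure is rescaled. The normalization of $\tau_0+\omega$ is therefore non-degenerate and satisfies (1.3). It tends to $\tau_0$ as $\varepsilon\to0$. □

*Proof of Corollary 2.* All three kernels are analytic and satisfy Assumption 2 with $h=1$.

The first two have the form $\varphi(\langle u,v\rangle)$, where $\varphi$ is analytic on $(0,\infty)$ and is not the restriction of an entire function. Take a triangle $\Delta\subset X_\mu$, and let $o$ be the point of its plane nearest the origin. Universality of $k$ gives $c=\|o\|^2>0$. In planar coordinates centered at $o$, the kernel is $\varphi(c+z\cdot z')$. The argument is positive on $\operatorname{conv}(\Delta\cup\{o\})^2$. So $K$ extends analytically to $\Omega^2$ for an open convex $\Omega\supset\Delta\cup\{o\}$.

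Near $o$ we have $K=\sum_nc_n(z\cdot z')^n$, where $c_n$ are the Taylor coefficients of $\varphi$ at $c$. Their radius of convergence is finite. If they were eventually of one sign, Pringsheim's theorem would give a singularity of $\varphi$ in $(c,\infty)$. Hence both signs occur infinitely often. The matrix of derivatives of $K$ at $o$ is diagonal with these signs, so the index on $\Omega$ is infinite. By Lemma 2.5, it is infinite on $\Delta$.

Choose a triangle $\Delta_0\subset\Delta$ avoiding $o$. A relation $\sum_i\beta_iK_{z_i}=0$ with distinct $z_i\in\Delta_0$ extends to $\Omega$. It gives $\sum_i\beta_i(z_i\cdot z)^n=0$ for all $z$ and infinitely many $n$. Choosing $z$ with the $z_i\cdot z$ positive and distinct shows that $\beta=0$.

In the stated parameter ranges, the Taylor series of $\varphi$ at $0$ converges absolutely at $B_k$. Separating its coefficients by sign gives a Kolmogorov decomposition.

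The third kernel is $\varphi(\|u-v\|^2)$ with $\varphi'(0),\varphi''(0)>0$. Use orthonormal coordinates at an interior point of a $d$-dimensional polytope. The form of $K$ equals $-2\varphi'(0)I$ on the functionals $\partial_i$. It equals $4\varphi''(0)I$ on the functionals $\partial_i\partial_j$, $i<j$. When $\mathcal X$ is infinite, $d$ is arbitrary, so the index is infinite.

Finally, take finitely many distinct points in a triangle. On a suitable line, their sections become $((t-t_i)^2+c_i^2)^p$ with distinct $t_i$ and $c_i>0$. These functions have distinct complex branch points and are therefore independent. □

## Use of AI tools declaration

This article was written by an AI system.
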